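# Matching Sampling Theorems for Every Union of Coordinate Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Signals from a union of $L$ subspaces of dimension $k$ can be sampled with restricted isometry constant $\delta$ using of the order of $\delta^{-2}(k+\ln L)$ random measurements. We ask when a matrix designed for the model can do better, and answer this for every model defined by a list of admissible supports. If any matrix with $M$ rows embeds such a model with constant $\delta\le 1/8$, then deleting at most $18M$ coordinates leaves subspaces of dimension at most $8\delta^2M$, and at most $\exp(54\delta^2M\ln(1/\delta))$ of them. Reading these coordinates directly and sampling the others at random is therefore optimal, for each individual model, up to a factor of order $\ln(1/\delta)$. This factor cannot be removed in general.

For sparse, simultaneously sparse and tree-structured signals we do remove it. In particular, the least number of rows of a restricted isometry for $k$-sparse signals in $\mathbb R^N$ is of the order of $\min\{N,\delta^{-2}k\ln(eN/k)\}$ whenever $k\ge\ln(1/\delta)$. For every coordinate model we also determine the order of the number of samples at any distortion $K\ge2$.

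**Index Terms:** Compressed sensing, unions of subspaces, structured sparsity, restricted isometry, necessary conditions

## I. INTRODUCTION

### A. Compressed sensing

In compressed sensing [1], [2], a signal $\mathbf x$ from a known set $\mathcal A\subset\mathbb R^N$ is observed through $\mathbf y=\mathbf\Phi\mathbf x$, where $\mathbf\Phi\in\mathbb R^{M\times N}$. We call $\mathbf\Phi$ a *$\delta$-embedding* of $\mathcal A$ if

$$(1-\delta)\|\mathbf x-\mathbf x'\|_2^2\le\|\mathbf\Phi(\mathbf x-\mathbf x')\|_2^2\le(1+\delta)\|\mathbf x-\mathbf x'\|_2^2\quad\text{for all }\mathbf x,\mathbf x'\in\mathcal A. \tag{1}$$

This restricted isometry property makes the inverse map stable and underlies most reconstruction guarantees. For $k$-sparse signals, random matrices have it once $M$ is of the order of $\delta^{-2}k\ln(eN/k)$ [3].

Lu and Do [4] and Blumensath and Davies [5] extended the theory to unions of subspaces. The sufficient condition in [5] depends only on the dimension and the number of the subspaces. It is the basis of model-based compressed sensing [6], and the same two quantities govern recent fast embeddings [7].

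A sampling theorem should also say that no better scheme exists for the model at hand. This does not follow from a union bound, which ignores how the subspaces overlap, or from the analysis of a random matrix, which ignores the model altogether.

### B. Unions of Coordinate Subspaces

Let $\mathcal F\ne\{\emptyset\}$ be a non-empty family of subsets of $[N]=\{1,\dots,N\}$ that is closed under taking subsets. We study the model

$$\mathcal A(\mathcal F)=\{\mathbf x\in\mathbb R^N:\operatorname{supp}\mathbf x\in\mathcal F\}.$$

No other assumption is made on $\mathcal F$. Any constraint on the positions of the non-zero coefficients in an orthonormal basis gives such a model. Examples are

- $k$-sparse signals,
- signals supported on a rooted sub-tree,
- simultaneously sparse signals and signals built from overlapping groups,
- bursts, clusters and connected subsets of a graph.

Let $k=k(\mathcal F)$ be the largest size of a member of $\mathcal F$ and let $L$ be the number of maximal members. Then $\max\{2^k,L\}\le|\mathcal F|\le2^kL$, so $\ln|\mathcal F|$ has the order of $k+\ln L$.

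### C. Contribution

Let $M(\mathcal F,\delta)$ be the least number of rows of a $\delta$-embedding of $\mathcal A(\mathcal F)$. For $J\subset[N]$, let $\mathcal F_J=\{S\in\mathcal F:S\cap J=\emptyset\}$ be the model that remains when the coordinates in $J$ are deleted, and put

$$Q(\mathcal F,\delta)=\min_{J\subset[N]}\left(|J|+\frac{\ln|\mathcal F_J|}{\delta^2}\right). \tag{2}$$

Our main result is that, for every $\mathcal F$ and every $\delta\le1/8$,

$$\frac{Q(\mathcal F,\delta)}{63\ln(1/\delta)}\le M(\mathcal F,\delta)\le200\,Q(\mathcal F,\delta).$$

The new part is the lower bound. Each side is attained, up to a constant, by a natural model.

To our knowledge, a matching necessary condition was missing even for $k$-sparse signals. For large $N$, the known lower bounds there have the orders $k\ln(N/k)$ and $k/\delta^2$ [8, Chs. 6 and 10]. The first improves to $(k/\delta)\ln(\delta N/k)$, because restricted isometry constants grow at most linearly with their order [9]. Alon's rank bound [10] gives $\ln N/(\delta^2\ln(1/\delta))$. None of these contains the product of $k$, $\ln(N/k)$ and $\delta^{-2}$. We show that this product is necessary, without logarithmic loss, once $k\ge\ln(1/\delta)$.

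Two other lines of work are close to ours. Larsen and Nelson [11] proved the optimality of the Johnson–Lindenstrauss lemma by exhibiting a hard set, whereas our bound holds for each model individually. Iwen, Schmidt and Tavakoli [12] gave a lower bound for each set in terms of its Gaussian width, but that bound stays bounded as $\delta\to0$.

### D. Notation

The letters $c,C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$. Throughout, $0<\delta\le1/8$. We write $\mathbf G=\mathbf\Phi^T\mathbf\Phi$ and $\mathbf D=\mathbf G-\mathbf I$. The submatrix of $\mathbf D$ with rows $S$ and columns $S'$ is $\mathbf D_{S,S'}$, and $\|\cdot\|$ is the operator norm.

Every vector supported on $S\cup S'$, with $S,S'\in\mathcal F$, is a difference of two signals. Hence (1) implies

$$\|\mathbf D_{S,S'}\|\le\delta\quad\text{for all }S,S'\in\mathcal F. \tag{3}$$

### E. Paper Overview

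Section II treats embeddings with large distortion, and Section III treats small $\delta$. Section IV applies the results to particular models and shows where they cannot be improved. Most proofs are in the appendices.

## II. SAMPLING WITH A LARGE LIPSCHITZ CONSTANT

The *distortion* of a map on $\mathcal A$ is the product of its Lipschitz constant and that of its inverse.

### A. Counting and packing

The necessary condition of [5] comes from a packing argument.

*Theorem 2.1 ([5, Cor. 3.6]):* Suppose one can choose a unit vector in each of the $L$ subspaces so that the chosen vectors are at least $\Delta$ apart. Then a linear map into $\mathbb R^M$ with distortion $K$ requires $M\ge\ln L/\ln(4K/\Delta)$.

For supports of size $k$, the separation used in [5] is $\sqrt{2/k}$, which costs a factor of $\ln k$. To count supports without separating them, we use an inequality of Barvinok and Samorodnitsky [13]. They state it for logistic weights. Appendix I adapts their argument to the form we need.

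*Lemma 2.2 (after [13]):* Let $\eta_1,\dots,\eta_N$ be independent exponential variables of mean one. Every non-empty family $\mathcal F$ of subsets of $[N]$ satisfies

$$\ln|\mathcal F|\le\mathbb E\max_{S\in\mathcal F}\sum_{i\in S}\eta_i .$$

### B. The case $K\ge2$

Combining this lemma with standard covering estimates gives the following result, proved in Appendix II.

*Theorem 2.3:* For every $\mathcal F$ and every $K\ge2$, the least $M$ for which $\mathcal A(\mathcal F)$ has a linear map into $\mathbb R^M$ with distortion at most $K$ satisfies

$$M\asymp k(\mathcal F)+\frac{\ln|\mathcal F|}{\ln K}.$$

The lower bound also holds for non-linear maps.

At a fixed distortion, the union bound thus has the right order for every coordinate model, however strongly the supports overlap.

## III. SAMPLING WITH A SMALL RESTRICTED ISOMETRY CONSTANT

For small $\delta$, the count $|\mathcal F|$ alone no longer determines the answer. A single subspace, for instance, is sampled isometrically by $k$ measurements.

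### A. A sufficient condition

Reading a coordinate directly costs one measurement and causes no distortion. Doing so on a set $J$, and applying the union bound of [5] elsewhere, gives the following (Appendix III).

*Theorem 3.1:* For every $J\subset[N]$, there is a $\delta$-embedding of $\mathcal A(\mathcal F)$ with at most $|J|+200\,\delta^{-2}\ln|\mathcal F_J|$ rows. With probability at least $1/2$, one is obtained as the direct sum of the identity on $J$ and a Gaussian matrix on the other coordinates.

### B. A necessary condition

The next theorem is the central result of the paper. It says that a model with an accurate embedding of any kind must admit a good choice of $J$.

*Theorem 3.2:* Suppose $\mathcal A(\mathcal F)$ has a $\delta$-embedding with $M$ rows. Let $J$ be the union of any maximal collection of pairwise disjoint members of $\mathcal F$, each with more than $8\delta^2M$ elements. Then

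$$|J|\le18M,\qquad k(\mathcal F_J)\le8\delta^2M,\qquad\ln|\mathcal F_J|\le54\,\delta^2M\ln(1/\delta).$$

The proof is in Appendix IV, and the difficulty lies in the third inequality. The tensor power argument of Welch [14] and Alon [10] needs many almost orthogonal signals. A model with overlapping supports may contain far fewer of these than it has supports.

We instead apply a rank bound to symmetric products of $r$ columns of $\mathbf\Phi$, with repetitions allowed. The inner product of two such products gains a factor $\delta$ for every column they do not share. We select the products using random weights on the coordinates, in such a way that sharing a column costs a factor $\delta^2$ in probability. This is a multiset version of the spread measures used in [15]. The two effects balance in the mean square, and Lemma 2.2 then converts the resulting bound on $r$ into a bound on $|\mathcal F_J|$.

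### C. The sampling theorem

*Theorem 3.3:* For every $\mathcal F$ and every $\delta\le1/8$,

$$\frac{Q(\mathcal F,\delta)}{63\ln(1/\delta)}\le M(\mathcal F,\delta)\le200\,Q(\mathcal F,\delta).$$

*Proof:* The upper bound is Theorem 3.1. Theorem 3.2 gives $Q\le18M+54M\ln(1/\delta)$, and $\ln(1/\delta)>2$. ∎

The set $J$ in Theorem 3.2 depends only on $\mathcal F$ and a size threshold. A design within a factor $C\ln(1/\delta)$ of the optimum is therefore found among $k+1$ greedy choices of $J$, one for each threshold $0,\dots,k$.

For homogeneous models, such as those invariant under cyclic shifts, no design is needed.

*Corollary 3.4:* If $\mathcal F$ is invariant under a transitive group of permutations of $[N]$, then

$$Q(\mathcal F,\delta)\asymp\min\{N,\ \delta^{-2}\ln|\mathcal F|\}.$$

*Proof:* For the upper bound, take $J=[N]$ or $J=\emptyset$. For the lower bound, note that $\mathcal F_J$ is the trace of $\mathcal F$ on $[N]\setminus J$. Each coordinate belongs to a fraction $1-|J|/N$ of the images of this set under the group. Shearer's inequality [16] therefore gives $\ln|\mathcal F_J|\ge(1-|J|/N)\ln|\mathcal F|$. So either $|J|\ge N/2$ or $\ln|\mathcal F_J|\ge\frac12\ln|\mathcal F|$. ∎

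## IV. EXAMPLES

### A. k-Sparse Signals

Let $\Sigma_k$ consist of all subsets of $[N]$ with at most $k$ elements. Condition (1) is then the usual condition $\delta_{2k}\le\delta$.

*Theorem 4.1:* For all $1\le k\le N$,

$$M(\Sigma_k,\delta)\ge c\min\left\{N,\ \frac{k\ln(eN/k)}{\delta^2}\min\Big(1,\frac{k}{\ln(1/\delta)}\Big)\right\}.$$

In particular, if $k\ge\ln(1/\delta)$, then

$$M(\Sigma_k,\delta)\asymp\min\left\{N,\ \frac{k\ln(eN/k)}{\delta^2}\right\}. \tag{4}$$

The proof, in Appendix V, uses the fact that the large entries of $\mathbf D$ of either sign cannot fill a large submatrix. Gamarnik [17] used a related observation to connect restricted isometries with Ramsey graphs. By (4), no construction, including future improvements of the explicit ones in [18], can beat both the identity and a Gaussian matrix by more than a constant factor in this range.

The threshold $\ln(1/\delta)$ has the right order. For a prime $p$, DeVore's matrix [19] has as columns the normalised indicators of the graphs of the polynomials of degree at most two over $\mathbb F_p$. It has size $p^2\times p^3$, and distinct columns have inner product in $[0,2/p]$. For $4k/\delta\le p\le8k/\delta$, it is a $\delta$-embedding of the $k$-sparse vectors with at most $64k^2/\delta^2$ rows. This is of smaller order than (4) when $k=o(\ln(1/\delta))$.

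### B. Rooted Sub-Trees and Simultaneously Sparse Signals

Arrange the $N$ coordinates in a complete binary tree. Let $\mathcal T_k$ consist of the rooted sub-trees with $k\le N$ nodes, together with their subsets.

*Corollary 4.2:* If $k\ge C\ln(1/\delta)$, then $M(\mathcal T_k,\delta)\asymp\min\{N,k/\delta^2\}$.

Next, split $N=nb$ coordinates into $n$ blocks of size $b$. Let $\mathcal B_k$ consist of the sets that meet at most $k\le n$ blocks.

*Corollary 4.3:* If $k\ge\ln(1/\delta)$, then

$$M(\mathcal B_k,\delta)\asymp\min\left\{nb,\ \frac{kb+k\ln(en/k)}{\delta^2}\right\}.$$

Both corollaries are proved in Appendix VI.

### C. One Coefficient per Group

Take a prime $2/\delta\le p\le4/\delta$ and an integer $k\ge\ln(1/\delta)$. Split $N=kp^3$ coordinates into $k$ equal groups, and let $\mathcal P$ allow at most one non-zero coefficient in each group. The direct sum of $k$ copies of DeVore's matrix shows that $M(\mathcal P,\delta)\le16k/\delta^2$. On the same coordinates, (4) gives $M(\Sigma_k,\delta)\asymp k\delta^{-2}\ln(1/\delta)$.

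Both models are transitive, and

$$k\ln(p^3+1)=\ln|\mathcal P|\le\ln|\Sigma_k|\le k\ln(ep^3).$$

By Corollary 3.4, both have $Q\asymp k\delta^{-2}\ln(1/\delta)$. Thus $\mathcal P$ attains the lower bound in Theorem 3.3 and $\Sigma_k$ attains the upper bound.

### D. A Union of Lines

Theorem 3.3 does not extend to arbitrary unions, even well separated ones, and even if deleting coordinates is replaced by projecting out any subspace.

Fix $\delta$ and let $m$ be large. A greedy choice, using the Hoeffding and Chernoff bounds, gives

- at least $\frac12e^{m/8}$ vectors $\mathbf u\in\{\pm m^{-1/2}\}^m$ with pairwise inner products at most $1/2$ in modulus,
- $B\ge e^{\delta m/6}$ words $h_b\in[q]^m$, where $q=\lceil2/\delta\rceil$, any two of which agree in at most $\delta m$ places.

Consider the lines spanned by the vectors $\mathbf e_b\otimes\mathbf u$. The linear map $\mathbf e_b\otimes\mathbf e_j\mapsto\mathbf e_{h_b(j)}\otimes\mathbf e_j$ is isometric for each fixed $b$. Spanning vectors with different $b$ are orthogonal, and their images have inner product at most $\delta$ in modulus. The map is therefore a $\delta$-embedding with at most $3m/\delta$ rows.

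Now project out a subspace of dimension at most $B/100$. The spanning vectors lose at most $1/100$ of their squared length on average, so half of them lose at most $1/50$. These still span at least $e^{m/8}$ uniformly separated lines. The analogue of (2) is thus at least $m/(8\delta^2)$, although $3m/\delta$ samples suffice.

## V. DISCUSSION AND CONCLUSION

For coordinate models, counting supports gives a necessary condition for stable sampling as well as a sufficient one. At large distortion, the count and the largest support determine the number of samples up to a constant. At small distortion, the only saving beyond a factor of order $\ln(1/\delta)$ comes from reading some coordinates directly. For sparse signals with $k\ge\ln(1/\delta)$, the classical random matrix bound is optimal in $k$, $N$ and $\delta$ jointly.

The results have three limits. They do not determine the exact order of $M(\mathcal F,\delta)$ for every model, a problem that for $\Sigma_1$ contains the question of how many almost orthogonal vectors fit in $\mathbb R^M$. They do not cover general unions, where Section IV-D shows that the power of $\delta$ can change. Finally, our proof of Theorem 3.2 uses linearity, and we leave open whether non-linear measurements can do substantially better for small $\delta$.

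## APPENDIX I
## PROOF OF LEMMA 2.2

We use induction on $N$, the case $N=0$ being trivial. Let $\mathcal F^0$ consist of the members that do not contain $N$. Let $\mathcal F^1$ consist of the other members, with $N$ removed. If either family is empty, the claim follows from the induction hypothesis and $\eta_N\ge0$.

Otherwise put $a=\ln|\mathcal F^0|$ and $b=\ln|\mathcal F^1|$. Condition on $\eta_N$. By Jensen's inequality and the induction hypothesis, the expected maximum is at least $\mathbb E\max\{a,b+\eta_N\}$. This equals $b+1$ if $b\ge a$, and $a+e^{b-a}$ if $b<a$. In both cases it is at least $\ln(e^a+e^b)=\ln|\mathcal F|$. ∎

## APPENDIX II
## PROOF OF THEOREM 2.3

*Necessity.* Scale the map $f$ so that

$$\|\mathbf x-\mathbf x'\|_2\le\|f(\mathbf x)-f(\mathbf x')\|_2\le K\|\mathbf x-\mathbf x'\|_2 .$$

Bi-Lipschitz maps preserve box counting dimension, so $M\ge k$.

Let $T$ be the intersection of $\mathcal A(\mathcal F)$ with the unit ball. An $\epsilon$-separated subset of $T$ is mapped to an $\epsilon$-separated subset of a ball of radius $K$, so it has at most $(1+2K/\epsilon)^M$ points. For a standard Gaussian vector $\mathbf g$, put

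$$W=\sup_{\mathbf x\in T}\langle\mathbf g,\mathbf x\rangle=\max_{S\in\mathcal F}\|\mathbf g_S\|_2 .$$

Dudley's inequality [20, Ch. 8] gives

$$\mathbb EW\le C\int_0^1\sqrt{M\ln(1+2K/\epsilon)}\,d\epsilon\le C\sqrt{M\ln K}.$$

Since $W$ is a 1-Lipschitz function of $\mathbf g$, its variance is at most one. If $\mathbf g'$ is an independent copy of $\mathbf g$, the variables $(g_i^2+g_i'^2)/2$ are exponential with mean one. Lemma 2.2 therefore gives $\ln|\mathcal F|\le\mathbb EW^2\le CM\ln K$.

*Sufficiency.* We use the following estimate [21, Thm. II.13]. If an $m\times d$ matrix with $d\le m$ has independent $\mathcal N(0,1/m)$ entries, then each of the inequalities

$$\sigma_{\max}\le1+\frac{\sqrt d+t}{\sqrt m},\qquad\sigma_{\min}\ge1-\frac{\sqrt d+t}{\sqrt m} \tag{5}$$

fails with probability at most $e^{-t^2/2}$.

If $K$ is below an absolute constant, apply Theorem 3.1 with $J=\emptyset$ and $\delta=1/8$. Otherwise let $\mathbf\Phi$ be Gaussian with

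$$M=\lceil8k+8\ln|\mathcal F|/\ln K\rceil+4$$

rows. Put $\epsilon=K^{-1/2}$ and $B=2+\sqrt{\ln K}$, so that $3B/\epsilon\le K$ for large $K$.

There are at most $|\mathcal F|^2$ sets $S\cup S'$. By (5) with $t^2=8\ln|\mathcal F|$, the norm of $\mathbf\Phi$ on all of the corresponding subspaces is at most $B$ with probability at least $3/4$.

The unit sphere of each subspace has an $(\epsilon/B)$-net with at most $K^{2k}$ points. For a fixed unit vector, the lower tail of the $\chi^2$ distribution gives

$$P(\|\mathbf\Phi\mathbf x\|_2\le2\epsilon)\le(2\sqrt e\,\epsilon)^M\le K^{-M/4}.$$

The probability that this happens at some net point is at most $|\mathcal F|^2K^{2k-M/4}\le1/K$. With positive probability, all singular values on all the subspaces therefore lie in $[\epsilon,B]$, and the distortion is at most $K$. ∎

## APPENDIX III
## PROOF OF THEOREM 3.1

If $\mathcal F_J=\{\emptyset\}$, every signal is supported in $J$ and the identity suffices. Otherwise put $h=\ln|\mathcal F_J|\ge\ln2$, and let the Gaussian block have $m=\lceil188h/\delta^2\rceil\le200h/\delta^2$ rows.

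Outside $J$, a difference of two signals is supported on one of at most $e^{2h}$ sets, each of size at most $2k(\mathcal F_J)\le3h$. Apply (5) with $t^2=8h$. With probability at least $1-2e^{-2h}\ge1/2$, all singular values on all these sets differ from one by at most

$$(\sqrt3+\sqrt8)\sqrt{h/m}\le\delta/3.$$

This gives (1) for the part of the difference outside $J$. The part on $J$ is preserved exactly. ∎

## APPENDIX IV
## PROOF OF THEOREM 3.2

For vectors $\mathbf v_a$ in a $d$-dimensional Euclidean space and weights $\nu_a\ge0$,

$$\Big(\sum_a\nu_a\|\mathbf v_a\|_2^2\Big)^2\le d\sum_{a,b}\nu_a\nu_b\langle\mathbf v_a,\mathbf v_b\rangle^2 . \tag{6}$$

This is the Cauchy–Schwarz inequality for the eigenvalues of $\sum_a\nu_a\mathbf v_a\mathbf v_a^T$. We proceed in five steps.

**1) Large supports.** Let $S_1,\dots,S_\ell$ be the chosen disjoint sets and let $n=|J|$. Maximality gives $k(\mathcal F_J)\le8\delta^2M$. Also $\ell\le n/(8\delta^2M)$.

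By (3), the squared Frobenius norm of $\mathbf G_{S_a,S_b}$ is at most $(1+\delta)^2|S_a|$ if $a=b$, and at most $\delta^2|S_a|$ otherwise. Applying (6) with unit weights to the columns indexed by $J$ gives

$$\frac{n^2}{4M}\le\frac94n+\delta^2\ell n\le\frac94n+\frac{n^2}{8M}.$$

Hence $n\le18M$.

**2) Products of columns.** For multi-indices $\alpha,\gamma\in\mathbb N_0^N$, we use the usual notation $|\alpha|$, $\alpha!$, $\binom\alpha\gamma$ and $\mathbf u^\alpha$, and we order multi-indices coordinatewise. For $|\alpha|=r$, let

$$\mathbf e_\alpha=\sqrt{\alpha!/r!}\ \sum\mathbf e_{i_1}\otimes\dots\otimes\mathbf e_{i_r},$$

where the sum runs over the words in which each letter $i$ occurs $\alpha_i$ times. These vectors form an orthonormal basis of the symmetric tensors of order $r$.

For an $N\times N$ matrix $\mathbf B$ and $|\alpha|=|\beta|=r$, write $\mathbf B[\alpha,\beta]=\langle\mathbf e_\alpha,\mathbf B^{\otimes r}\mathbf e_\beta\rangle$, with $\mathbf B[0,0]=1$. Since $\mathbf u^{\otimes r}=\sum_{|\alpha|=r}\sqrt{r!/\alpha!}\,\mathbf u^\alpha\mathbf e_\alpha$, we have

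$$\exp(\mathbf u^T\mathbf B\mathbf w)=\sum_{|\alpha|=|\beta|}\mathbf B[\alpha,\beta]\frac{\mathbf u^\alpha\mathbf w^\beta}{\sqrt{\alpha!\,\beta!}}.$$

Comparing coefficients in $\exp(\mathbf u^T\mathbf G\mathbf w)=\exp(\mathbf u^T\mathbf w)\exp(\mathbf u^T\mathbf D\mathbf w)$ gives

$$\mathbf G[\alpha,\beta]=\sum_{\gamma\le\alpha,\ \gamma\le\beta}\sqrt{\binom\alpha\gamma\binom\beta\gamma}\ \mathbf D[\alpha-\gamma,\beta-\gamma]. \tag{7}$$

Suppose that $\alpha$ and $\beta$ have supports $S,S'\in\mathcal F$. Then $\mathbf D[\alpha-\gamma,\beta-\gamma]$ is a matrix element of $\mathbf D_{S,S'}^{\otimes(r-|\gamma|)}$ between unit vectors. By (3), its modulus is at most $\delta^{r-|\gamma|}$. Apply Cauchy–Schwarz to (7) and use $\sum_{\gamma\le\alpha}\binom\alpha\gamma=2^r$ to obtain

$$\mathbf G[\alpha,\beta]^2\le2^r\sum_{\gamma\le\beta}\binom\beta\gamma\delta^{2(r-|\gamma|)}\,\mathbf 1\{\gamma\le\alpha\}. \tag{8}$$

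All eigenvalues of $\mathbf G_{S,S}$ are at least $1-\delta$, so we also have

$$\mathbf G[\alpha,\alpha]\ge(1-\delta)^r. \tag{9}$$

**3) A random product.** Let $\eta_i$ be as in Lemma 2.2, and define

$$\xi_i=\left\lfloor\frac{\eta_i}{2\ln(1/\delta)}\right\rfloor,\qquad Z=\max_{S\in\mathcal F_J}\sum_{i\in S}\xi_i .$$

By independence, $P(\xi\ge\gamma)=\delta^{2|\gamma|}$ for every multi-index $\gamma$.

Fix $r\ge1$. On the event $Z\ge r$, use a fixed rule to choose a multi-index $\alpha(\xi)\le\xi$ with $|\alpha(\xi)|=r$ and support in $\mathcal F_J$. This is possible because $\mathcal F_J$ is closed under taking subsets. Put

$$\nu_\alpha=P(Z\ge r,\ \alpha(\xi)=\alpha),\qquad p_r=P(Z\ge r).$$

Then

$$\sum_\alpha\nu_\alpha=p_r,\qquad\sum_{\alpha\ge\gamma}\nu_\alpha\le P(\xi\ge\gamma)=\delta^{2|\gamma|}.$$

Summing (8) first over $\alpha$ and then over $\beta$ therefore gives

$$\sum_{\alpha,\beta}\nu_\alpha\nu_\beta\,\mathbf G[\alpha,\beta]^2\le p_r\,4^r\delta^{2r}. \tag{10}$$

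**4) The rank bound.** The numbers $\mathbf G[\alpha,\beta]$ are the inner products of the vectors $\mathbf\Phi^{\otimes r}\mathbf e_\alpha$. These are symmetric tensors over $\mathbb R^M$, so they lie in a space of dimension $d_r=\binom{M+r-1}{r}$. By (6), (9) and (10),

$$p_r^2(1-\delta)^{2r}\le d_r\,p_r\,4^r\delta^{2r}.$$

Thus $p_r\le d_r\theta^r$, where $\theta=4\delta^2/(1-\delta)^2$. This also holds for $r=0$.

Since $\delta\le1/8$, we have $2\theta\le10.5\,\delta^2<1/6$. Consequently,

$$\mathbb E\,2^Z\le\sum_{r\ge0}\binom{M+r-1}{r}(2\theta)^r=(1-2\theta)^{-M},$$

and Jensen's inequality gives

$$\mathbb EZ\le\frac{2\theta M}{(1-2\theta)\ln2}\le19\,\delta^2M .$$

**5) Counting the supports.** We have $\eta_i\le2\ln(1/\delta)(\xi_i+1)$ for every $i$. Lemma 2.2, applied to $\mathcal F_J$, and steps 1 and 4 now give

$$\ln|\mathcal F_J|\le2\ln(1/\delta)\big(\mathbb EZ+k(\mathcal F_J)\big)\le54\,\delta^2M\ln(1/\delta).\qquad∎$$

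## APPENDIX V
## PROOF OF THEOREM 4.1

The upper bound in (4) follows from Theorem 3.1 and $\ln|\Sigma_k|\le k\ln(eN/k)$.

For the lower bound, let $\mathbf\Phi$ be a $\delta$-embedding with $M$ rows, and put $q=\ln(N/k)$. We may assume $M\le N/20$. As $k\le M$, this gives $q\ge\ln20$, so $q\asymp\ln(eN/k)$. We may then also assume $M\le kq/\delta^2$. Below, $(i,j)$ is uniform on $[N]^2$.

**1) Tails of the entries.** Let $1\le\ell\le k$. By (3), no $k\times\ell$ submatrix of $\mathbf D$ or of $-\mathbf D$ has all its entries greater than $\delta/\sqrt{k\ell}$.

The Kővári–Sós–Turán theorem [22] states that an $N\times N$ zero-one matrix with no $k\times\ell$ submatrix of ones has at most $k^{1/\ell}N^{2-1/\ell}+\ell N$ ones. This is at most $2e^{-q/\ell}N^2$. With $Y=kD_{ij}^2/\delta^2$, we obtain $P(Y>1/\ell)\le4e^{-q/\ell}$. Taking $\ell=\lceil1/y\rceil$ gives

$$P(Y>y)\le4e^{-qy/2}\qquad\text{for }1/k\le y\le1 .$$

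**2) Moments.** For an integer $r\ge1$, put $\omega=\max\{1/k,2r/q\}$. Integrating the tail bound gives

$$\mathbb E[Y^r\mathbf 1\{Y\le1\}]\le k^{-r}+4\,r!\,(2/q)^r\le5\omega^r .$$

By (3), each row of $\mathbf D$ has fewer than $k$ entries with $Y>1$, and their squares sum to at most $\delta^2$. Hence

$$\mathbb E\,D_{ij}^{2r}\le5(\delta^2\omega/k)^r+\delta^{2r}/N .$$

**3) The rank bound.** Apply (6), with weights $1/N$, to the $r$-th tensor powers of the columns of $\mathbf\Phi$. Since $G_{ij}=D_{ij}$ for $i\ne j$,

$$\frac{4^{-r}}{d_r}\le\mathbb E\,G_{ij}^{2r}\le\frac{(1+\delta)^{2r}}N+\mathbb E\,D_{ij}^{2r}\le\frac{(5/2)^r}{N}+5\Big(\frac{\delta^2\omega}k\Big)^r.$$

Suppose that

$$r\le M\quad\text{and}\quad2\cdot10^rd_r\le N. \tag{11}$$

Then $(5/2)^r/N$ is at most half of the left-hand side, and $d_r\le(2eM/r)^r$. Taking $r$-th roots gives $r/(8eM)\le10\delta^2\omega/k$, that is,

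$$M\ge\frac{k}{80e\,\delta^2}\min\{rk,\ q/2\}. \tag{12}$$

**4) The choice of $r$.** Let $\lambda=\ln(k/\delta)$, let $B$ be a large absolute constant, and take $r=\max\{1,\lfloor q/(B\lambda)\rfloor\}$. Then $r\ge q/(2B\lambda)$.

If $r=1$, then (11) holds because $M\le N/20$. If $r\ge2$, then $r\le q/(B\lambda)$. Theorem 2.3 with $K=2$ gives $M\ge c\ln N\ge cq$, so $r\le M$ for large $B$. Moreover, $M/r\le2B\lambda k/\delta^2$, so for large $B$,

$$2\cdot10^rd_r\le(80eB\lambda k/\delta^2)^r\le e^{r(\ln(80eB)+3\lambda)}\le e^{rB\lambda}\le N .$$

Thus (11) holds in both cases, and (12) gives $M\ge c\,kq\,\delta^{-2}\min\{1,k/\lambda\}$. Finally, $\lambda\le k+\ln(1/\delta)$, so $k/\lambda\ge\frac12\min\{1,k/\ln(1/\delta)\}$. ∎

## APPENDIX VI
## PROOFS OF COROLLARIES 4.2 AND 4.3

*Corollary 4.2.* The Catalan bound gives $|\mathcal T_k|\le4^k2^k$, so the upper bound follows from Theorem 3.1.

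For the lower bound, keep only the top $\lfloor k/2\rfloor$ levels of the tree, or all levels if there are fewer. Let $N'$ be the number of nodes kept. Either $N'=N$, or $N'\ge k/\delta^2$ by the assumption on $k$. In both cases $N'\ge k$.

Let $j$ be the largest integer with $2^j-1\le k/2$, so that $2^j-1\ge k/6$. The last $j$ retained levels split into complete sub-trees with $2^j-1$ nodes each, and these cover more than $N'/2$ nodes. Each of them, together with its path to the root, has at most $k$ nodes, so it belongs to $\mathcal T_k$.

If $M\le N'/72$, the set $J$ of Theorem 3.2 has at most $N'/4$ elements. One of the sub-trees then has at least half its nodes outside $J$, and so $k/12\le8\delta^2M$. Hence $M\ge\min\{N'/72,\ k/(96\delta^2)\}$. ∎

*Corollary 4.3.* The upper bound follows from Theorem 3.1 and $\ln|\mathcal B_k|\le kb\ln2+k\ln(en/k)$.

If $M\le nb/36$, the set $J$ of Theorem 3.2 contains at most half of the coordinates. Some $k$ blocks then have at least $kb/2$ coordinates outside $J$, so $M\ge kb/(16\delta^2)$. Since $\Sigma_k\subset\mathcal B_k$, Theorem 4.1 supplies the remaining term. ∎
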